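# Self-correction of stabilizer states at optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *self-correction* problem, we are given copies of an $n$-qubit state $|\psi\rangle$ with stabilizer fidelity at least $\tau$, and must output a stabilizer state of fidelity $\Omega(\tau^C)$. This was recently shown to be possible in $\mathsf{poly}(n,1/\tau)$ time. We solve the problem with $O(n/\tau)+\mathsf{poly}(1/\tau)$ copies in time $\widetilde O(n^2/\tau)+\mathsf{poly}(1/\tau)$. We also show that $\Omega(n/\tau)$ copies and $\Omega(n^2/\tau)$ gates are necessary. If the goal is a *copy* of the corrected state, then $\mathsf{poly}(1/\tau)$ input copies suffice for every $n$.

Our main tool reduces the search for the closest stabilizer state, without losing the optimum, from $n$ qubits to $\mathsf{poly}(1/\tau)$ qubits. The reduction takes $\mathsf{poly}(1/\tau)$ copies and time linear in $n$, and it applies to mixed states. We also use it to learn a structured stabilizer decomposition with residual fidelity $\varepsilon$, in polynomial time, from $O(n/\varepsilon)+\mathsf{poly}(1/\varepsilon)$ copies. This leading term is optimal as well.

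## 1 Introduction

Inverse theorems say that a state which passes a stabilizer test with noticeable advantage is correlated with some stabilizer state. Arunachalam and Dutt [AD25] asked whether such a stabilizer state can be found efficiently, and called this task self-correction. They gave a $\mathsf{poly}(n,1/\tau)$-time algorithm under an algorithmic polynomial Freiman–Ruzsa (PFR) conjecture. They then iterated it to split any state into a structured part and an unstructured part. Arunachalam, Dutt, Grewal and Gupte [ADGG26] have since made both results unconditional.

These algorithms run additive-combinatorial machinery on all $n$ qubits, so a large power of $1/\tau$ multiplies a power of $n$. For example, the stated bounds in [AD25] are $\widetilde O(n^3)\,\mathsf{poly}(1/\tau)$ copies and $\widetilde O(n^4)\,\mathsf{poly}(1/\tau)$ time, before counting the PFR subroutine. A noiseless stabilizer state needs only $O(n)$ copies [Mon17]. If a $\tau$ fraction of the copies were noiseless and *labelled* as such, $O(n/\tau)$ copies would be enough.

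> *Can self-correction be as cheap as learning from labelled noiseless copies?*

### 1.1 Main results

The answer is yes, up to an additive cost that does not depend on $n$. Write $\mathcal F(\rho)=\max_\phi\langle\phi|\rho|\phi\rangle$, with the maximum over stabilizer states. We use the same notation for unnormalized vectors. Throughout, $C>1$ is the exponent of [ADGG26] (Theorem 2.4 below), and $\widetilde O$ hides powers of $\log n$. A stabilizer state is output as a generating set of its signed stabilizer group.

***1. Self-correction.***

**Theorem 1.1.** *Let $|\psi\rangle$ be an $n$-qubit state with $\mathcal F(\psi)\ge\tau$. There is an algorithm that, with probability at least $1-\delta$, outputs a stabilizer state $|\phi\rangle$ with $|\langle\phi|\psi\rangle|^2\ge\frac12(\tau/4)^C$. It uses*
$$O(n/\tau)+\mathsf{poly}(1/\tau,\log(1/\delta))\ \text{ copies and }\ \widetilde O(n^2/\tau)\log(1/\delta)+\mathsf{poly}(1/\tau,\log(1/\delta))\ \text{ time.}$$

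**Theorem 1.2.** *There is a constant $c>0$ such that the following holds for large $n$ and $\tau\ge2^{-cn}$. Suppose that on every pure input with $\mathcal F(\psi)\ge\tau$, an algorithm outputs with probability at least $2/3$ a stabilizer state of fidelity at least $2^{-cn}$. Then it uses $\Omega(n/\tau)$ copies and $\Omega(n^2/\tau)$ one- and two-qubit operations.*

Once $n$ exceeds a fixed polynomial in $1/\tau$, these theorems determine the copy complexity of self-correction up to a constant, and its time complexity up to logarithms.

| | Input | Output fidelity | Copies | Time |
|---|---|---|---|---|
| [AD25] (conditional), [ADGG26] | pure | $\tau^C$ | $\mathsf{poly}(n,1/\tau)$ | $\mathsf{poly}(n,1/\tau)$ |
| Theorem 1.1 | pure | $\Omega(\tau^C)$ | $O(n/\tau)+\mathsf{poly}(1/\tau)$ | $\widetilde O(n^2/\tau)+\mathsf{poly}(1/\tau)$ |
| [CGYZ25] | mixed | $\mathcal F-\varepsilon$ | $n\cdot T$ | $\mathsf{poly}(n)\cdot T$ |
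| Theorem 1.4 | mixed | $\mathcal F-\varepsilon$ | $O(n/\tau)+T$ | $\widetilde O(n^2/\tau)+T$ |
| Theorem 1.2 | pure | $2^{-cn}$ | $\Omega(n/\tau)$ | $\Omega(n^2/\tau)$ |

Here $T=\mathsf{poly}(1/\varepsilon)\,(2/\tau)^{O(\log(2/\tau))}$, and the failure probability is constant.

We do not improve the exponent $C$. We call the algorithm of [ADGG26] only as a black box, so any better exponent achievable in polynomial time transfers to Theorem 1.1.

***2. Local self-correction.*** A classical self-corrector [BLR93] gives access to the corrected object without writing it down. The quantum analogue needs no dependence on $n$ in its number of copies.

**Theorem 1.3.** *Let $\mathcal F(\psi)\ge\tau$ and $\zeta>0$. For some $M=\mathsf{poly}(1/\tau,\log(1/\delta),\log(1/\zeta))$, there is an algorithm that uses $M$ copies and $nM$ time and outputs a circuit of size $nM$. With probability at least $1-\delta$, there is a stabilizer state $|\phi\rangle$ with $|\langle\phi|\psi\rangle|^2\ge\frac12(\tau/4)^C$ for which the following holds. On a fresh copy of $|\psi\rangle$ the circuit accepts with probability at least $\tau/3$, and its output is then within trace distance $\zeta$ of $|\phi\rangle$.*

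***3. Agnostic tomography.*** For optimal fidelity, the quasi-polynomial cost of stabilizer bootstrapping [CGYZ25] becomes additive.

**Theorem 1.4.** *Let $\rho$ be a mixed state with $\mathcal F(\rho)\ge\tau\ge\varepsilon>0$. With probability at least $0.99$, a stabilizer state of fidelity at least $\mathcal F(\rho)-\varepsilon$ can be found from $O(n/\tau)+T$ copies in time $\widetilde O(n^2/\tau)+T$, where $T=\mathsf{poly}(1/\varepsilon)(2/\tau)^{O(\log(2/\tau))}$.*

***4. Structured decomposition.*** The decomposition algorithm of [AD25] needs a controlled state-preparation unitary. The later works [AD26, ADGG26] replace it with $\mathsf{poly}(n,1/\varepsilon)$ copies.

**Theorem 1.5.** *For every $n$-qubit $|\psi\rangle$, with probability at least $1-\delta$ one can find $K=\mathsf{poly}(1/\varepsilon)$ stabilizer states $|\phi_j\rangle$ and coefficients $|\hat\beta_j|\le2$ such that, for some global phase $\alpha$,*
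$$\mathcal F\Big(e^{i\alpha}|\psi\rangle-\sum_{j\le K}\hat\beta_j|\phi_j\rangle\Big)\le\varepsilon .$$
*This takes $O(n/\varepsilon)+\mathsf{poly}(1/\varepsilon,\log(1/\delta))$ copies and $n^3\,\mathsf{poly}(1/\varepsilon,\log(1/\delta))$ time.*

Section 6 shows that the term $n/\varepsilon$ is necessary.

**Prior work.** Bittel et al. [BEG+26] obtain $O(n)$ copies, with single-copy measurements, when the fidelity exceeds $\sqrt{2/3}$. The closest result to Theorem 1.3 is the implicit learner of [QB26]. It makes a number of quantum queries to a function that is independent of $n$, and runs in time $n^{\omega+o(1)}$.

We use several known ideas:

- Bell difference sampling and the six-copy test are from [GNW21].
- The anti-concentration bound of Lemma 2.2 is from [GIKL24, CGYZ25].
- Postselection on learned stabilizers is from [CGYZ25], and Clifford compression is from [GIKL23].
- Restricting to the neighbours of one random sample is the first step of the Balog–Szemerédi–Gowers tests of [TW14, AD25].
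- Our use of Parseval's identity follows Bogolyubov's lemma.

### 1.2 Proof sketch

Let $L\subseteq\mathbb F_2^{2n}$ be the unsigned stabilizer group of a closest stabilizer state. A Bell difference sample lands in $L$ with probability at least $\tau^4$. Postselecting on about $\log(1/\tau)$ random elements of $L$ would clean up the state. The difficulty is that we cannot recognize such samples, and guessing all of them has quasi-polynomial cost.

We guess *one* sample $x_0\in L$. We then draw $m$ more samples and keep those $x$ for which $W_{x_0+x}$ has noticeable expectation value. A linear number $m\cdot\mathsf{poly}(\tau)$ of the kept samples lie in $L$. Most kept samples may still lie outside $L$, but they occupy only $\sqrt m\cdot\mathsf{poly}(1/\tau)$ cosets of $L$.

This gap lets us remove the errors by linear algebra. Take the combinations of kept samples that commute with $\sqrt m\cdot\mathsf{poly}(1/\tau)$ fresh samples. All of these lie in $L$. For $m=\mathsf{poly}(1/\tau)$, enough of them remain that postselecting on them pushes the state into a stabilizer code with $\mathsf{poly}(1/\tau)$ logical qubits.

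A few more samples locate the logical qubits, although the code is still unknown. We run the expensive algorithm on those qubits alone. Only afterwards do we learn the code. At that point a cheap test recognizes the copies that lie in it, and a copy passes with probability $\Omega(\tau)$.

### 1.3 Open questions

1. Our additive polynomial has large degree. Can it be reduced to $O(1/\tau^2)$?
2. Can the lossless reduction reach $O(\log(1/\tau))$ qubits in polynomial time?
3. Can Theorem 1.5 be implemented in time $\widetilde O(n^2)\,\mathsf{poly}(1/\varepsilon)$?

### 1.4 Organization

Section 2 collects preliminaries and Section 3 gives the reduction. Section 4 proves Theorems 1.1, 1.3 and 1.4. Section 5 proves Theorem 1.5, and Section 6 proves the lower bounds.

## 2 Preliminaries

### 2.1 Weyl operators and stabilizer states

Let $V=\mathbb F_2^{2n}$, with symplectic form $[\cdot,\cdot]$ and Hermitian Weyl operators $W_x$. Orthogonal complements are taken with respect to this form. For a state $\rho$ put $a(x)=\mathrm{Tr}(W_x\rho)$, so that $\sum_xa(x)^2\le2^n$.

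A stabilizer state $|\phi\rangle$ has an unsigned stabilizer group $L=L^\perp$, and the vectors $W_z|\phi\rangle$ for $z\in V/L$ form an orthonormal basis. The outcome of measuring an isotropic subspace is called its *syndrome*. A stabilizer projector maps a stabilizer state either to zero or to a multiple of a stabilizer state with squared norm in $\{1,\frac12,\frac14,\dots\}$.

### 2.2 Bell difference sampling

The operators $W_y\otimes W_y$ commute. Measure them on two pairs of copies of $\rho$ and multiply the outcomes. The result has the form $y\mapsto(-1)^{[x,y]}$, and we write $q$ for the distribution of $x$. One sample costs $O(n)$ gates, and $\mathbb E_{x\sim q}(-1)^{[x,y]}=a(y)^4$. For a stabilizer state, $q$ is uniform on $L$.

**Fact 2.1.** *We have $q(x)\le2^{-n}$ for all $x$. If $G$ is isotropic and its likeliest syndrome has probability $p_{\max}$, then $p_{\max}^4\le q(G^\perp)\le p_{\max}$.*

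*Proof.* Fourier inversion gives $q(x)\le4^{-n}\sum_ya(y)^4\le 2^{-n}$ and $q(G^\perp)=\mathbb E_{y\in G}\,a(y)^4$. The number $p_{\max}$ is a signed average of $a$ over $G$, so Jensen's inequality gives the lower bound. The collision probability of the syndrome is $\mathbb E_{y\in G}\,a(y)^2$ and is at most $p_{\max}$. This gives the upper bound. ∎

**Lemma 2.2** (after [GIKL24, CGYZ25]). *Let $|\phi\rangle$ attain $F=\mathcal F(\rho)$, and let $L$ be its unsigned stabilizer group. For every $c\notin L$,*
$$\Pr_{x\sim q}\big[x\in L,\ [x,c]=1\big]\ge F^4/8 .$$

*Proof.* Put $b=\langle\phi|W_c\rho|\phi\rangle/F$ and $|\xi\rangle=\rho|\phi\rangle/\sqrt F$. By Cauchy–Schwarz, $\rho\succeq|\xi\rangle\langle\xi|$. The four vectors $(I+i^jW_c)|\phi\rangle/\sqrt2$ are stabilizer states, so their fidelities are at most $F$. Hence $(1+|b|^2)/2+|b|/\sqrt2\le1$, which gives $|b|^2\le2-\sqrt3$.

The unit vector $|\Phi_\pm\rangle=(I\pm W_c\otimes W_c)|\phi\rangle^{\otimes2}/\sqrt2$ has eigenvalue $1$ for every $W_l\otimes W_l$ with $l\in L$, and eigenvalue $\pm1$ for $W_c\otimes W_c$. A pair of copies therefore gives each of these two patterns with probability at least
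$$|\langle\Phi_\pm|\xi^{\otimes2}\rangle|^2=F^2|1\pm b^2|^2/2\ge F^2/4.$$
If the two pairs give opposite patterns, then $x\in L$ and $[x,c]=1$. ∎

**Lemma 2.3** (after [GNW21]). *A $\pm1$-valued measurement on six copies has mean $\gamma=\mathbb E_{x\sim q}\,a(x)^2$, and*
$$\tfrac1{12}(1-\gamma)\le1-\mathcal F(\rho)\le2(1-\gamma).$$

*Proof.* Draw $x\sim q$ and measure $W_x\otimes W_x$. Stabilizer states always give $+1$, so $\rho$ gives $+1$ with probability at least $\mathcal F(\rho)^6$. This proves the first inequality.

The operators $W_x$ with $a(x)^2>1/2$ commute, so their labels lie in a Lagrangian subspace. By Markov's inequality, this subspace has $q$-mass at least $1-2(1-\gamma)$. Now apply Fact 2.1. ∎

### 2.3 Useful facts and subroutines

**Theorem 2.4** ([ADGG26]). *There is a constant $C>1$ and a $\mathsf{poly}(k,1/\tau)$-time algorithm with the following guarantee. Given copies of a pure $k$-qubit state with stabilizer fidelity at least $\tau$, it outputs with probability at least $2/3$ a stabilizer state of fidelity at least $\tau^C$.*

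**Theorem 2.5** ([CGYZ25]). *Given copies of a $k$-qubit state $\sigma$ with $\mathcal F(\sigma)\ge\tau\ge\varepsilon$, one can output with probability at least $2/3$ a stabilizer state of fidelity at least $\mathcal F(\sigma)-\varepsilon$, in time $\mathsf{poly}(k,1/\varepsilon)(2/\tau)^{O(\log(2/\tau))}$.*

**Fact 2.6** ([BSHM21, Lemma 1], applied $k$ times). *Given a symplectic basis $e_1,f_1,\dots,e_k,f_k$ of a nondegenerate subspace of $V$, one can find in time $n\,\mathsf{poly}(k)$ a Clifford circuit with $O(nk)$ gates that maps it to the labels of $X_1,Z_1,\dots,X_k,Z_k$.*

**Fact 2.7** ([Cop82]; see [Wil14] for finite fields). *For $k\le n^{0.17}$, an $n\times k$ matrix and a $k\times n$ matrix over $\mathbb F_2$ can be multiplied in time $\widetilde O(n^2)$. By transposition, the same holds for an $n\times n$ matrix times an $n\times k$ matrix.*

We postselect only on events whose probability has a known lower bound, and we cut off the number of attempts by a Chernoff bound. We simplify costs using $nM\le n^2+M^2$ and $\mathsf{polylog}(n)\cdot M\le O(n)+M^2$.

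## 3 Algorithmic components

Fix a state $\rho$ and a threshold $\tau$.

**Definition 3.1.** A *kernel* of accuracy $\varepsilon\le1/100$ consists of a stabilizer projector $\Pi$, a Clifford circuit $U$ and an integer $k$. We call the first $k$ qubits the *head* and the others the *tail*. We require:

1. $p:=\mathrm{Tr}(\Pi\rho)\ge\tau/2$, and $U\Pi U^\dagger$ acts trivially on the head.
2. The tail of $\tilde\rho:=U\Pi\rho\Pi U^\dagger/p$ has fidelity at least $1-\varepsilon$ with some stabilizer state $|s\rangle$.

Let $\sigma$ be the state of the head of $\tilde\rho$. The kernel is *lossless* if $p\,\mathcal F(\sigma)\ge\mathcal F(\rho)$.

The state $|s\rangle$ is not part of the description of the kernel. The *code* of the kernel is the projector $P=U^\dagger(I\otimes|s\rangle\langle s|)U$. The *lift* of a $k$-qubit stabilizer state $|\theta\rangle$ is $|\hat\theta\rangle=U^\dagger|\theta\rangle|s\rangle$.

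The tail of $\tilde\rho$ is supported on the range of $U\Pi U^\dagger$. So this projector retains more than half of the weight of $|s\rangle$, and therefore fixes $|s\rangle$. Thus $P\preceq\Pi$, and
$$\mathrm{Tr}(P\rho)\ge\tau/3,\qquad p\langle\theta|\sigma|\theta\rangle-\varepsilon\le\langle\hat\theta|\rho|\hat\theta\rangle\le p\langle\theta|\sigma|\theta\rangle.\tag{1}$$

**Theorem 3.2.** *Let $\varepsilon\le\tau^4/100$. For some $M=\mathsf{poly}(1/\varepsilon,\log(1/\delta))$, there is an algorithm that uses $M$ copies of $\rho$ and $nM$ time and satisfies the following with probability at least $1-\delta$. It outputs at most $O(\tau^{-6}\log(2/\delta))$ kernels of accuracy $\varepsilon$, each with $k=O(\tau^{-25}\log(1/\varepsilon))$. If $\mathcal F(\rho)\ge\tau$, then one of them is lossless.*

In Sections 3.1 and 3.2, $|\phi\rangle$ attains $\mathcal F(\rho)\ge\tau$ and $L$ is its unsigned stabilizer group. For a subspace $H\supseteq L$, let $P_H$ project onto the span of $\{W_z|\phi\rangle:z\in H\}$. This is the stabilizer code with unsigned group $H^\perp$ that contains $|\phi\rangle$.

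### 3.1 Finding a filter

Given $\zeta\le1/2$ and a large constant $A$, set
$$m=\lceil A\tau^{-30}\log(1/\zeta)\rceil,\qquad r=\lceil1000\sqrt m/\tau^6\rceil,\qquad u=\lceil16r/\tau^4\rceil,\qquad k_0=u+\lceil32/\tau^5\rceil .$$
To *test* $x$, estimate $a(x)$ from $O(\tau^{-2}\log m)$ copies and accept if the estimate has absolute value at least $3\tau/8$. By Hoeffding's inequality, the acceptance probability $t(x)$ satisfies
$$t(x)\ge\tfrac12\ \text{ if }|a(x)|\ge\tau/2,\qquad t(x)\le16\,a(x)^2/\tau^2+1/m\ \text{ for all }x.\tag{2}$$

> **Algorithm 1: Find-Filter**
> 1. Draw $x_0,x_1,\dots,x_m$ and $y_1,\dots,y_u$ from $q$.
> 2. For $1\le i\le m$, keep $x_i$ if the test accepts $x_0+x_i$.
> 3. Let $N$ be the span of the kept samples and $Y$ the span of the $y_i$. Put $R=N\cap Y^\perp$. Abort if $R$ is not isotropic.
> 4. Measure $R$ on a fresh copy. Output the projector $\Pi$ onto the observed syndrome.

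**Lemma 3.3.** *With probability at least $\tau^6/11$, we have $\Pi|\phi\rangle=|\phi\rangle$, and there is a subspace $H\supseteq L$ with $\dim H\le n+k_0$ such that the state $\rho_1=\Pi\rho\Pi/\mathrm{Tr}(\Pi\rho)$ satisfies $\mathrm{Tr}(P_H\rho_1)\ge1-\zeta$.*

*Proof.* There are four steps.

*(i) Many kept samples lie in $L$.* Put $\beta=\sum_{x\in L}q(x)\,t(x_0+x)$. Call $x_0$ *good* if $x_0\in L$ and $\beta\ge\tau^5/8$.

Let $x,x'$ be independent samples from $q$ conditioned on $L$. Let $S$ be the expectation of the signed stabilizer $\pm W_x$ of $|\phi\rangle$. Then $S$ is Hermitian and fixes $|\phi\rangle$, so $S^2\succeq|\phi\rangle\langle\phi|$. Hence
$$\mathbb E\,|a(x+x')|\ge\mathrm{Tr}(S^2\rho)\ge\tau .$$
So $|a(x+x')|\ge\tau/2$ with probability at least $\tau/2$, and $\mathbb E\,t(x+x')\ge\tau/4$ by (2). It follows that $\mathbb E_x\,t(x+x')\ge\tau/8$ with probability at least $\tau/8$ over $x'$. Fact 2.1 gives $q(L)\ge\tau^4$, so $x_0$ is good with probability at least $\tau^5/8$.

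*(ii) The kept samples occupy few cosets of $L$.* For a coset $c$, let $w(c)=2^{-n}\sum_{y\in c}a(y)^2$. Then $\sum_cw(c)\le1$. For any fixed $x\in c$, Fact 2.1 and (2) give
$$\sum_{x_0\in L}q(x_0)\,t(x_0+x)\le2^{-n}\sum_{y\in c}t(y)\le\frac{16\,w(c)}{\tau^2}+\frac1m .$$
Call $c$ *light* if $q(c)\le\tau/(4\sqrt m)$. At most $4\sqrt m/\tau$ cosets are not light. Count the kept samples in light cosets, taking the count to be zero when $x_0\notin L$. Its expectation is at most
$$m\sum_{c\text{ light}}q(c)\Big(\frac{16\,w(c)}{\tau^2}+\frac1m\Big)\le\frac{4\sqrt m}\tau+1 .$$
The dimension of $(N+L)/L$ is at most the number of occupied cosets. By Markov's inequality,
$$\Pr\big[x_0\in L,\ \dim((N+L)/L)>r\big]\le\frac{9\sqrt m}{\tau r}\le\frac{\tau^5}{100}.$$

*(iii) The fresh samples remove every error.* Suppose $\dim((N+L)/L)\le r$, and fix a nonzero class $c$ in this quotient. By Lemma 2.2, each $y_i$ independently has probability at least $\tau^4/8$ of lying in $L$ and satisfying $[y_i,c]=1$. If this happens for some $i$, no element of $c$ lies in $Y^\perp$. A union bound gives $R\subseteq L$, except with probability $2^re^{-u\tau^4/8}\le2^{-r}\le\tau^5/100$.

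*(iv) Enough stabilizers survive.* Condition on a good $x_0$ and on $y_1,\dots,y_u$. The samples $x_1,\dots,x_m$ and their tests remain independent.

The distribution $\mu(x)=q(x)t(x_0+x)/\beta$ on $L$ satisfies $\mu(x)\le2^{-n}/\beta$. Let
$$B=\big\{c\in V/L:\ \mathbb E_{x\sim\mu}(-1)^{[x,c]}\ge\tfrac12\big\}.$$
The classes in $V/L$ index the characters of $L$. Parseval's identity therefore gives $|B|\le4\cdot2^n\sum_x\mu(x)^2\le4/\beta\le32/\tau^5$. Let $H$ be the span of $L$, $Y$ and the cosets in $B$. Then $\dim H\le n+k_0$.

Let $N_0$ be the span of the kept samples that lie in $L$. Since $R\supseteq N_0\cap Y^\perp$, we have $R^\perp\subseteq N_0^\perp+Y$. Fix $z\notin H$ and $y\in Y$. The class of $z+y$ is not in $B$. So each $x_i$ has probability at least $\beta/4$ of being kept, lying in $L$ and satisfying $[x_i,z+y]=1$. Summing over $y$ gives
$$\Pr[z\in N_0^\perp+Y]\le2^ue^{-\tau^5m/32}\le\zeta\tau^6/100.$$
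The last inequality holds for large $A$, because $u=O(\sqrt m/\tau^{10})$. Now define
$$\Lambda=\sum_{z\in(N_0^\perp+Y)/L,\ z\notin H/L}\langle\phi|W_z\rho W_z|\phi\rangle .$$
The terms add up to $1$ over all of $V/L$, so $\mathbb E\Lambda\le\zeta\tau^6/100$. Hence $\Lambda\le\zeta\tau$, except with probability $\tau^5/100$.

*Conclusion.* With probability at least $\tau^5(1/8-3/100)\ge\tau^5/11$, the sample $x_0$ is good, $R\subseteq L$ and $\Lambda\le\zeta\tau$. Step 4 then observes the syndrome of $|\phi\rangle$ with probability at least $\tau$. In that case $\Pi=P_{R^\perp}$, and $\mathrm{Tr}((I-P_H)\rho_1)\le\Lambda/\tau\le\zeta$. ∎

### 3.2 Separating the head from the tail

The subspace $H$ is unknown, and we cannot afford to learn it yet. We only locate its logical qubits. Given $\eta<\tau^4/8$, put $v=\lceil40k_0/\eta\rceil$. Choose $\zeta=\eta^{O(1)}$ small enough that $\zeta\le1/(40v)$. This is possible because $k_0=O(\tau^{-25}\sqrt{\log(1/\zeta)})$.

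> **Algorithm 2: Find-Head**
> 1. Draw $v$ Bell difference samples from $\rho_1$. Let $Z$ be their span.
> 2. By symplectic Gram–Schmidt, write $Z=(Z\cap Z^\perp)\oplus Z_1$, with $Z_1$ nondegenerate of dimension $2k$. Abort if $k>k_0$.
> 3. Output the circuit $U$ of Fact 2.6 for $Z_1$.

Every sample from $\rho_1$ is orthogonal to $R$. So $U\Pi U^\dagger$ always acts trivially on the head.

**Lemma 3.4.** *Suppose the conclusion of Lemma 3.3 holds. With probability at least $0.8$, Algorithm 2 does not abort, $U|\phi\rangle=|\theta\rangle|s\rangle$ for stabilizer states on the head and the tail, and the tail of $U\rho_1U^\dagger$ has fidelity at least $1-\eta$ with $|s\rangle$.*

*Proof.* Let $q_1$ be the Bell difference distribution of $\rho_1$. Fact 2.1 gives $q_1(H)\ge1-4\zeta$. So all $v$ samples lie in $H$ with probability at least $0.9$.

Let $E_i$ be the span of $H^\perp$ and those of the first $i$ samples that lie in $H$. This chain grows at most $\dim(H/H^\perp)\le2k_0$ times. The numbers $\mathbb E\,q_1(H\setminus E_i)$ are therefore nonincreasing and have sum at most $2k_0$. Hence $\mathbb E\,q_1(H\setminus E_v)\le2k_0/v\le\eta/20$. By Markov's inequality, with total probability at least $0.8$ we have $Z\subseteq H$ and
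$$q_1(E)\ge1-\eta,\qquad\text{where }E=Z+H^\perp .$$

The projector $\Pi$ fixes $|\phi\rangle$ and maps stabilizer states to stabilizer vectors of norm at most one. So $|\phi\rangle$ is also a closest stabilizer state to $\rho_1$, with fidelity at least $\tau$. If some $c\in E^\perp$ lay outside $L$, Lemma 2.2 would give $q_1(E)\le1-\tau^4/8$, a contradiction. Thus $G:=E^\perp\subseteq L\subseteq E$.

The subspace $(Z\cap Z^\perp)+H^\perp$ is orthogonal to $E$ and complements $Z_1$ in $E$, so it equals $G$. It follows that $\dim G=n-k$. Since $G\supseteq H^\perp$, we also get $k\le k_0$. Therefore $U$ maps $G$ to a Lagrangian subspace on the tail. As $G\subseteq L$, we obtain $U|\phi\rangle=|\theta\rangle|s\rangle$.

By Fact 2.1, some syndrome of $G$ has probability at least $1-\eta$ under $\rho_1$. The syndrome of $|\phi\rangle$ has probability at least $\tau>\eta$, so it is that syndrome. ∎

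### 3.3 Putting everything together

*Proof of Theorem 3.2.* Set $\eta=\varepsilon/100$. Repeat the following trial $O(\tau^{-6}\log(2/\delta))$ times.

1. Run Algorithm 1. Estimate $p$ within $\tau/4$, and discard the trial if the estimate is below $3\tau/4$.
2. Run Algorithm 2.
3. Estimate the quantity $\gamma$ of Lemma 2.3 for the tail, within $\varepsilon/10$. Discard the trial if the estimate is below $1-\varepsilon/4$.

Take enough copies that all estimates are accurate with probability $1-\delta/2$. A surviving trial has $p\ge\tau/2$ and $\gamma\ge1-0.35\varepsilon$. By Lemma 2.3, it is a kernel of accuracy $\varepsilon$.

Now suppose $\mathcal F(\rho)\ge\tau$. A trial satisfies Lemmas 3.3 and 3.4 with probability $\Omega(\tau^6)$. Such a trial has $p\ge\tau$ and $\gamma\ge1-0.12\varepsilon$, so it survives. It is lossless by (1), because $|\phi\rangle$ is a lift.

All the linear algebra involves $\mathsf{poly}(1/\varepsilon)$ vectors of length $2n$. Each copy costs $n\,\mathsf{poly}(1/\varepsilon)$ gates. ∎

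### 3.4 Measuring and learning the code

Once a kernel is known, its code can be measured with very few Pauli operators.

**Lemma 3.5.** *Given a kernel and $\zeta>0$, one can draw a list of $O(\log(1/\zeta))$ signed Paulis from $\mathsf{polylog}(1/\zeta)$ copies of $\tilde\rho$. Except with probability $\zeta$, it coincides with a random commuting list whose joint projector $\Pi'$ satisfies*
$$\Pi'\succeq P,\qquad\mathbb E[\Pi'-P]\preceq\zeta I .$$
*A procedure that makes $J$ measurements $\{P,I-P\}$ can use $\Pi'$ in place of $P$, at total variation cost $O(J\sqrt\zeta)$. Each measurement then takes $O(n\log(1/\zeta))$ gates.*

*Proof.* Draw $j$ Bell difference samples from the tail, and estimate their Pauli expectation values on the tail. The tail is within trace distance $0.1$ of $|s\rangle$. The expectation has absolute value at least $0.98$ for an unsigned stabilizer of $|s\rangle$, and at most $0.2$ otherwise. So, except with probability $\zeta$, we can retain exactly the stabilizers of $|s\rangle$, with their correct signs. Conjugate them by $U^\dagger$.

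Four copies of the tail are within trace distance $0.2$ of $|s\rangle^{\otimes4}$. So each sample detects any fixed wrong syndrome with probability at least $0.3$. Thus $\mathbb E[\Pi'-P]\preceq0.7^jI$, and $j=O(\log(1/\zeta))$ suffices.

Implement $\{\Pi',I-\Pi'\}$ coherently, using ancillas. On any vector that is independent of the list, its isometry differs from that of $\{P,I-P\}$ by at most $\sqrt{2\zeta}$ in expected norm. The states in the ideal procedure are independent of the list, so a hybrid argument gives the stated cost. ∎

Appending the $k$ generators of $|\theta\rangle$, conjugated by $U^\dagger$, gives the same approximation for the projector onto a lift $|\hat\theta\rangle$. From now on we treat these measurements as exact. The required $\log(1/\zeta)$ is always logarithmic in the number of uses and in $1/\delta$.

**Lemma 3.6.** *Let $G$ be the unsigned stabilizer group of the code of a kernel. Four states in the code yield a uniformly random element of $G$. From $4(n+g)+1$ such states, one obtains signed generators of the code, except with probability $2^{-g}$, in time $\widetilde O(n^2)+\mathsf{poly}(k,g)$.*

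*Proof.* Let $e_i,f_i$ be the symplectic basis that $U$ maps to the head. Draw a Bell difference sample $x$, *without* applying $U$, and compute
$$x+\sum_{i\le k}\big([x,f_i]\,e_i+[x,e_i]\,f_i\big).$$
This is the tail component of $x$. The tail is exactly $|s\rangle$, so this vector is uniform in $G$. Hence $n+g$ such vectors span $G$, except with probability $2^{-g}$. Measuring them all on the last state gives their signs.

Processing $n$ samples together takes two rectangular matrix products. If $2k\le n^{0.17}$, Fact 2.7 applies. Otherwise $n\le\mathsf{poly}(k)$, and we multiply directly. The other $g$ samples cost $O(nkg)$. ∎

## 4 Algorithm for self-correction

We first solve the problem inside a kernel.

**Lemma 4.1.** *Let $\rho=|\psi\rangle\langle\psi|$ and $\kappa=(\tau/4)^C$. For some $M=\mathsf{poly}(1/\tau,\log(1/\delta))$, there is an algorithm that uses $M$ copies and $nM$ time and satisfies the following with probability at least $1-\delta$. It returns either $\bot$, or a kernel together with a state $|\theta\rangle$ whose lift has fidelity at least $\kappa/2$. It does not return $\bot$ if $\mathcal F(\psi)\ge\tau$.*

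*Proof.* Let $M_0$ bound the running time of Theorem 2.4 on $k$ qubits with threshold at least $\tau/4$. Apply Theorem 3.2 with
$$\varepsilon\le\min\{\tau^4/100,\ \kappa/100,\ 1/(6M_0)\}.$$
Since $k$ is logarithmic in $1/\varepsilon$, we can take $1/\varepsilon=\mathsf{poly}(1/\tau)$.

For each kernel, find an estimate $\hat p\in[p,2p]$. Run Theorem 2.4 on copies of $\sigma$ with threshold $\tau'=\tau/(2\hat p)$, stopping after $M_0$ steps. Repeat this $O(\log(1/\delta))$ times. Estimate the *score* $p\langle\theta|\sigma|\theta\rangle$ of each candidate within $\kappa/10$. Return any candidate whose estimate is at least $3\kappa/4$, or $\bot$ if there is none. By (1), the lift of a returned candidate has fidelity at least $\kappa/2$.

Now suppose $\mathcal F(\psi)\ge\tau$, and consider a lossless kernel. The state $\tilde\rho$ is pure. Projecting its tail onto $|s\rangle$ shows that $\sigma\succeq(1-\varepsilon)|\chi\rangle\langle\chi|$ for some unit vector $|\chi\rangle$. So $\sigma$ is within trace distance $\varepsilon$ of $|\chi\rangle$, and $\mathcal F(\chi)\ge\tau/p-\varepsilon\ge\tau'$.

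Each run therefore returns, with probability at least $2/3-M_0\varepsilon\ge1/2$, a state whose score is at least
$$p\,(\tau/(4p))^C-\varepsilon\ge\kappa-\varepsilon .$$
Its estimated score exceeds $3\kappa/4$. ∎

*Proof of Theorem 1.3.* Run Lemma 4.1, and draw $\Pi'$ by Lemma 3.5 with parameter $\delta\tau\zeta^2/100$. By Markov's inequality, $\mathrm{Tr}((\Pi'-P)\rho)\le\tau\zeta^2/3$, except with probability $\delta/10$.

The circuit measures $\Pi'$. On acceptance it applies $U$, resets the head to $|\theta\rangle$, and applies $U^\dagger$. By (1), it accepts with probability at least $\tau/3$. The accepted state has weight at least $1-\zeta^2$ in the code. So the output has fidelity at least $1-\zeta^2$ with $|\hat\theta\rangle$. ∎

*Proof of Theorem 1.1.* Run Lemma 4.1, and let $g=O(\log(1/\delta))$. Measure $P$ on $O((n+g)/\tau)$ fresh copies. By (1) and a Chernoff bound, at least $4(n+g)+1$ of them are accepted. Apply Lemma 3.6 to these. Append the generators of $|\theta\rangle$, conjugated by $U^\dagger$. The result generates the stabilizer group of $|\hat\theta\rangle$.

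By Lemma 3.5, each fresh copy costs $O(n\log(n/(\tau\delta)))$ gates. Lemma 3.6 costs $\widetilde O(n^2)+\mathsf{poly}(1/\tau,g)$ time. All other steps use $\mathsf{poly}(1/\tau,g,\log n)$ copies and $n$ times that much time. The inequalities at the end of Section 2.3 give the stated bounds. ∎

*Proof of Theorem 1.4.* Apply Theorem 3.2 with accuracy $\min\{\tau^4/100,\varepsilon/4\}$. A lossless kernel has $\mathcal F(\sigma)\ge\tau$. Run Theorem 2.5 with error $\varepsilon/4$ a constant number of times on every head, with a time cutoff. Some candidate then has score at least $\mathcal F(\rho)-\varepsilon/4$.

Estimate all scores within $\varepsilon/4$ and choose the best candidate. By (1), its lift has fidelity at least $\mathcal F(\rho)-\varepsilon$. Learn this lift as in the previous proof. ∎

## 5 Learning structured decompositions

As in [AD25, AD26], we repeatedly self-correct a residual. The update is matching pursuit [MZ93]. Learning each term separately would cost $n\,\mathsf{poly}(1/\varepsilon)$ copies. We first find all terms implicitly, and then learn their codes from one shared batch of copies.

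*Proof of Theorem 1.5.* It suffices to reach residual fidelity $4\varepsilon$. We run every subroutine with failure probability $\delta/\mathsf{poly}(1/\varepsilon)$, and take $g=O(\log(1/(\varepsilon\delta)))$.

**Finding the terms.** Put $r_0=\psi$. At stage $j$, let $\nu=\|r_{j-1}\|^2$, and find an estimate $\hat\nu\in[\nu,\nu+\varepsilon/2]$. Stop if $\hat\nu\le\varepsilon$. Otherwise $\nu\ge\hat\nu/2$, and we run Lemma 4.1 on $r_{j-1}/\sqrt\nu$ with threshold $\varepsilon/\hat\nu$. Stop if it returns $\bot$. In either stopping case, $\mathcal F(r_{j-1})\le\varepsilon$.

If we do not stop, we obtain a code $P_j$ and a lift $|\phi_j\rangle$ in that code. Put $\beta_j=\langle\phi_j|r_{j-1}\rangle$. By (1) and Lemma 4.1,
$$\|P_jr_{j-1}\|^2\ge\varepsilon/6,\qquad|\beta_j|^2=\Omega(\varepsilon^C).$$
Set $r_j=(I-|\phi_j\rangle\langle\phi_j|)\,r_{j-1}$. Copies of $r_j$ are prepared from copies of $\psi$ by postselection, using Lemma 3.5. Since $\|r_j\|^2=\|r_{j-1}\|^2-|\beta_j|^2$, there are $K=O(\varepsilon^{-C})$ completed stages. At the end, $\psi=\sum_j\beta_j\phi_j+r_K$.

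**Comparing the codes.** Let $G_j$ be the unsigned group of $P_j$, and let $k$ bound all head sizes. Each $G_j$ can be sampled uniformly by preparing $r_{j-1}$, measuring $P_j$, and applying Lemma 3.6. This costs $\mathsf{poly}(1/\varepsilon,g)$ copies per sample.

Let $d_{ij}$ be the rank of the symplectic pairing on $G_i\times G_j$. We have $P_iW_xP_i=0$ for $x\notin G_i^\perp$, and $G_j\cap G_i^\perp$ has index $2^{d_{ij}}$ in $G_j$. Expanding $P_j$ as a signed average over $G_j$ gives $\|P_iP_j\|\le2^{-d_{ij}/2}$.

Choose $D=O(\log(K/\varepsilon))$ so that $2K2^{-D/2}\le\sqrt{\varepsilon/6}-\sqrt{\varepsilon/10}$. We can decide whether $d_{ij}\ge D$ from the commutation matrix of $D+g$ uniform samples from each group. Its rank never exceeds $d_{ij}$, and it is at least $\min\{d_{ij},D\}$ except with probability $2^{1-g}$. Call $j$ a *leader* if $d_{ij}\ge D$ for all $i<j$.

**Learning the leaders.** On a fresh copy of $\psi$, measure the codes of the leaders in order, and stop at the first acceptance. The unnormalized state on which leader $j$ accepts is within $K2^{-D/2}$ of $P_j\psi$. Also
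$$\|P_j\psi-P_jr_{j-1}\|\le\sum_{i<j}|\beta_i|\,\|P_j\phi_i\|\le K2^{-D/2}.$$
So every leader accepts with probability at least $\varepsilon/10$. One batch of $O((n+g)/\varepsilon)$ copies therefore supplies Lemma 3.6 for all leaders at once.

**Learning the other codes.** Take the remaining indices $j$ in increasing order. Some $i<j$ has $d_{ij}<D$, and $G_i$ is already known.

The space $G_i\cap G_j$ consists of the elements of $G_i$ that are orthogonal to $G_j$ and to the head basis of kernel $j$. Since $d_{ij}<D$, imposing orthogonality to $D+g$ uniform samples of $G_j$ enforces the first condition, except with probability $2^{-g}$. So we can compute $G_i\cap G_j$.

Its codimension in $G_j$ is at most $D+2k$. Another $D+2k+g$ samples therefore complete it to $G_j$. One further state in the code gives the signs.

**Estimating the coefficients.** We now know every $|\phi_j\rangle$. Gaussian elimination gives preparation circuits $U_j$ of size $O(n^2)$, which also fix the phases of these states. Let
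$$A_j=|\phi_1\rangle\langle\phi_j|\,(I-|\phi_{j-1}\rangle\langle\phi_{j-1}|)\cdots(I-|\phi_1\rangle\langle\phi_1|),$$
so that $\langle\psi|A_j|\psi\rangle=\overline{\beta_1}\beta_j$.

Every projector is the average of the identity and a reflection, and $|\phi_1\rangle\langle\phi_j|=U_1|0^n\rangle\langle0^n|U_j^\dagger$. So $A_j$ is the expectation of a random unitary with $O(Kn^2)$ gates. The Hadamard test estimates $\overline{\beta_1}\beta_j$, using one copy per trial.

Since $|\beta_1|^2=\Omega(\varepsilon^C)$, a total of $\mathsf{poly}(1/\varepsilon,g)$ copies gives estimates $\hat\beta_j$ within $\sqrt\varepsilon/K$ of $e^{i\alpha}\beta_j$, where $e^{i\alpha}=\overline{\beta_1}/|\beta_1|$. The final residual is within $\sqrt\varepsilon$ of $e^{i\alpha}r_K$, so its stabilizer fidelity is at most $4\varepsilon$.

Apart from the shared batch, we used $\mathsf{poly}(1/\varepsilon,g,\log n)$ copies. The time bound is dominated by Gaussian elimination. ∎

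## 6 Lower bounds

*Proof of Theorem 1.2.* **Copies.** For large $m$, fix an $m$-qubit state $|\chi\rangle$ with $\mathcal F(\chi)\le2^{-m/5}$. A Haar-random state has this property with high probability, by a union bound over the $2^{O(m^2)}$ stabilizer states. Let $\tau\ge2^{-m}$. For a uniformly random $m$-qubit stabilizer state $|\phi\rangle$, put
$$|\psi_\phi\rangle=\sqrt\tau\,|0\rangle|\phi\rangle+\sqrt{1-\tau}\,|1\rangle|\chi\rangle .$$
Then $\mathcal F(\psi_\phi)\ge\tau$. If a stabilizer state $|\omega\rangle$ has fidelity at least $2^{-m/10}$ with $|\psi_\phi\rangle$, then $|\langle\omega|0,\phi\rangle|^2\ge2^{-j}$, where $j=\lceil m/10\rceil+2$.

For fixed $\omega$, this forces the Lagrangian of $\phi$ to meet a fixed Lagrangian in dimension at least $m-j$. Every such Lagrangian is reached from the fixed one in at most $j$ steps, each of which retains a hyperplane. Each step has at most $2^{m+1}$ options. Including the signs, one output is correct for at most $2^{m^2/10+O(m)}$ of the more than $2^{m^2/2}$ choices of $\phi$. By Fano's inequality, the output has mutual information $\Omega(m^2)$ with $\phi$.

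Dephasing the first qubit shows that the average one-copy state has entropy at most $h(\tau)+\tau m=O(\tau m)$, where $h$ is the binary entropy. By Holevo's bound and subadditivity, $\Omega(m/\tau)$ copies are needed.

**Gates.** By the quantum Gilbert–Varshamov bound [CRSS97], there is an $[[n,m+1,d]]$ stabilizer code with $m,d=\Omega(n)$. Choose $c$ so that $cn\le m/10$. Run the given algorithm on the encoding of $|\psi_\phi\rangle$, which has stabilizer fidelity at least $\tau$. Projecting its output onto the code and decoding gives a stabilizer state whose fidelity is at least as large.

Suppose the algorithm uses at most $J$ one- and two-qubit operations, possibly chosen adaptively. We simulate it with at most $2J/d$ copies of $|\psi_\phi\rangle$. Initialize each input block to an encoded dummy state, and hand over its physical qubits only when they are first touched.

Just before the $d$-th qubit of a block is handed over, the qubits we still hold can correct the erasure of the others. We can therefore swap a real copy of $|\psi_\phi\rangle$ into the logical register by acting only on those qubits. This swap commutes with everything the algorithm has done so far. For blocks in which fewer than $d$ qubits are ever touched, the swap could be made at the end, where it has no effect on the output.

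The simulation is exact, so $2J/d=\Omega(m/\tau)$. Hence $J=\Omega(n^2/\tau)$. ∎

The same family, with $\tau=4\varepsilon$, shows that Theorem 1.5 needs $\Omega(n/\varepsilon)$ copies whenever $\varepsilon\le1/4$ and $n$ exceeds a large multiple of $\log(1/\varepsilon)$. A valid decomposition has overlap at least $\sqrt\varepsilon$ with $|0,\phi\rangle$. One of its $K$ terms therefore has overlap at least $\sqrt\varepsilon/(2K)$. Allowing a list of $K$ outputs multiplies the count in Fano's inequality only by $K$.
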